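# Admissible and inadmissible rules for combining conformal p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch outlier detection, shift detection and conformal classification from several inputs all combine conformal p-values that share one calibration set. The combination rules are borrowed from the independent case, where they have Neyman–Pearson justifications. We ask which of them can be uniformly improved in the conformal setting. Fisher's rule, the harmonic mean and all power means of order $r\le1$ are admissible among tests based on conformal p-values, at every sample size. In contrast, every rule that sums a smooth non-convex function of the p-values is inadmissible once both samples exceed a constant size. This covers the Stouffer, Pearson, logit and Cauchy rules and all power means of order $r>1$. The loss can be large. For comparable sample sizes, we construct a test that has the same size as Stouffer's, is at least as powerful for every pair of score distributions, and attains the optimal detection boundary for sparse Gaussian outliers, where Stouffer's rule is asymptotically powerless.

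## 1 Introduction

A conformal p-value ranks the score of a new point among the scores of a calibration set (Vovk et al., 2005). Many learning tasks call for one decision about a whole batch of points. We may want to know whether the batch contains outliers, whether it comes from a shifted distribution, or whether a given label is plausible for all its members. The usual approach adds up a transform of the p-values and compares the sum with a critical value.

The joint null distribution of conformal p-values is known, so any such rule can be calibrated exactly. This leaves the choice of the rule. A minimal requirement is *admissibility*: no other test of the same size should be at least as powerful for all distributions and more powerful for some. Birnbaum (1954) studied this question for independent p-values. For conformal p-values, to our knowledge, it has remained open for every standard sum except the plain average, which is the Wilcoxon statistic. We settle it for the standard rules. The answer differs from the independent case, however large the calibration set is.

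**Setting.** The calibration scores $S_1,\dots,S_n$ are i.i.d. from $F$. The batch scores $S_{n+1},\dots,S_{n+m}$ are i.i.d. from $G$ and independent of them. Both laws are continuous and unknown, and we test $F=G$. Put
$$R_j=\#\{i\le n:S_i>S_{n+j}\},\qquad p_j=\frac{R_j+1}{n+2},\qquad T=\sum_{j=1}^m f(p_j).$$
Throughout, $f\in C^2(0,1)$ and $f'<0$. The denominator $n+2$ keeps statistics such as Stouffer's finite. For power means, including Fisher's rule, the usual denominator $n+1$ gives the same tests.

A *test* is a function of the sorted p-values with values in $[0,1]$, read as a rejection probability. An *$f$-test with critical value $c$* equals $1$ on $\{T>c\}$ and $0$ on $\{T<c\}$. It is *nonrandomized* if $c$ is not a value of $T$; every test $\mathbf 1\{T\ge c'\}$ has this form. A test $\psi$ *dominates* $\varphi$ if its size is no larger, its power is no smaller for any continuous $F\ne G$, and one of these inequalities is strict. A test is *admissible* if no test dominates it.

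**Notation.** Let $N=n+m$. Sort all scores in decreasing order, and write $0$ for a calibration score and $1$ for a batch score. The resulting word $w\in\{0,1\}^N$ is in bijection with the sorted p-values. Its law is $\mathbb P_{F,G}$, and under the null it is the uniform law $\mathbb P_0$ on words with $m$ ones.

We write $Z_k$ for the number of zeros among $w_1,\dots,w_k$. The *grid points* are $x_i=(i+1)/(n+2)$ for $0\le i\le n$, and $f_i=f(x_i)$. Finally, $\bar F=1-F$.

**Contributions.**

**1.** We give two exact representations of the law of the conformal p-values under an alternative (Section 3).

**2.** Nonrandomized $f$-tests are admissible for all $n,m$ when $-f'$ is completely monotone (Section 4).

**3.** If $f$ is not convex, $f$-tests are inadmissible once $\min(n,m)$ exceeds a constant, whatever the ratio $n/m$. For power means, the transition is exactly at $r=1$ (Section 5.1).

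**4.** For comparable sample sizes and non-convex $f$ of logarithmic growth, a dominating test raises the limiting power against sparse outliers from $\alpha$ to $1$ (Section 5.2).

## 2 Background and related works

### 2.1 Combining independent p-values

If $F$ were known, the p-values would be i.i.d. An $f$-test would then be most powerful against the p-value density proportional to $e^{tf}$, whenever this is integrable for some $t>0$ (see Birnbaum, 1954; Heard and Rubin-Delanchy, 2018). For example, Stouffer's rule would be uniformly most powerful against positive normal shifts. Power means are studied by Vovk and Wang (2020), and the Cauchy rule by Liu and Xie (2020).

In exponential families, admissibility is tied to convexity of the acceptance region (Birnbaum, 1954; Stein, 1956). Our negative results use this idea. Here the exponential structure comes from local counts of batch points in the ranking.

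### 2.2 Combining conformal p-values

Bates et al. (2023) recalibrate Fisher's rule for conformal p-values and compute their correlation. Hu and Lei (2024) use their average to test for shift. Gazin et al. (2024) identify their joint law under exchangeability. Fermanian et al. (2025) extend the uniform law of the sorted p-values to randomly broken ties and calibrate arbitrary combinations, including the power mean of order $2$. By these last two results, every test below keeps its size when the scores are merely exchangeable.

The closest optimality results concern locally most powerful rank tests (Lehmann, 1953; Hájek and Šidák, 1967), which Magnani et al. (2023) apply to conformal outlier detection. Those statistics are linear in $w$. They include the average, but not the nonlinear sums in Table 1.

### 2.3 Power enhancement

Adding a very rare event to a rejection region can make a test consistent against new alternatives (Fan et al., 2015; Kock and Preinerstorfer, 2019). The size is then preserved only asymptotically. In Section 5.2 the size is preserved exactly, and no alternative loses power. The rare event we add is a two-sample form of higher criticism (Donoho and Jin, 2004).

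| Rule | $f(p)$ | Status |
|---|---|---|
| Fisher | $-\log p$ | admissible |
| Harmonic mean | $1/p$ | admissible |
| Power mean, $r\le1$ | $(1-p^r)/r$ | admissible |
| Power mean, $r>1$ | $(1-p^r)/r$ | inadmissible |
| Stouffer | $-\Phi^{-1}(p)$ | inadmissible |
| Pearson | $\log(1-p)$ | inadmissible |
| Logit | $\log((1-p)/p)$ | inadmissible |
| Cauchy | $\cot(\pi p)$ | inadmissible |
| Simes, Bonferroni, majority vote | – | admissible |

*Table 1. Admissibility holds for nonrandomized tests and all $n,m$. Inadmissibility holds at any fixed level once $\min(n,m)$ is large enough. The power mean of order $0$ is Fisher's rule.*

## 3 Joint distribution of the p-values under an alternative

At the position of a batch point, $Z_k$ equals the corresponding $R_j$. At the position of the $i$-th zero, it equals $i$. Hence, for any numbers $f_0,\dots,f_n$,
$$\sum_{j=1}^m f_{R_j}=\sum_{k=0}^N f_{Z_k}-\sum_{i=0}^n f_i.\tag{1}$$
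So $T$ inherits the curvature of $f$ when viewed as a function of the path $(Z_k)$. The next two lemmas describe the likelihood in the same coordinates. All proofs are in Appendix A.

**Step alternatives.** Let $F$ and $G$ be mixtures of the uniform laws on $[0,1]$ and $[1,2]$, giving $[1,2]$ the masses $\xi$ and $u$ respectively, with $0<\xi<u<1$. We call this a *step alternative*. It has an increasing likelihood ratio.

**Lemma 1.** *Under a step alternative,*
$$\frac{\mathbb P_{F,G}(w)}{\mathbb P_0(w)}=(1-\xi)^n(1-u)^m\sum_{k=0}^N\binom Nk\Big(\frac{\xi}{1-\xi}\Big)^{Z_k}\Big(\frac u{1-u}\Big)^{k-Z_k}.\tag{2}$$
*For $a\in(0,1)$, let $\mathbb P_{a,u}$ correspond to $\xi=au/(1-u+au)$. Then*
$$\int_0^1(1-u+au)^n\,\mathbb P_{a,u}(w)\,du=\frac{\mathbb P_0(w)}{N+1}\Big(\sum_{j=1}^m a^{R_j}+\sum_{i=0}^n a^i\Big).\tag{3}$$

**Key lemma.** Fix $K$ disjoint intervals of positions, called *blocks*. The other positions form the *skeleton*, and each block must be preceded and followed by a skeleton position. The *cell* $(s,\tau)$ is the set of words with skeleton letters $s$ and with $\tau_j$ ones in block $j$.

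**Lemma 2.** *Let $F,G$ be mutually absolutely continuous. For each $s$ there is a measure $M_s$ on the skeleton scores such that, for every nonempty cell,*
$$\frac{\mathbb P_{F,G}(s,\tau)}{\mathbb P_0(s,\tau)}=\Lambda_s(\tau):=\int e^{\tau\cdot\lambda}\,dM_s,\qquad \lambda_j=\log\frac{G(I_j)}{F(I_j)}.$$
*Here $I_j$ is the interval between the two skeleton scores that enclose block $j$. In particular, $\Lambda_s$ is convex.*

Spreading rejection probability over cells, while keeping $s$ and the mean of $\tau$ fixed, therefore cannot reduce power. This consequence holds for all continuous $F,G$: apply it to $(1-\epsilon)F+\epsilon G$ and $\epsilon F+(1-\epsilon)G$, and let $\epsilon\to0$.

## 4 Admissible rules

By (3), the sum $\sum_j a^{R_j}$ is an increasing affine function of a Bayes factor. Mixing over $a$ gives the following result.

**Theorem 3.** *Suppose that $-f'(p)=\int_{[0,\infty)}e^{-tp}\rho(dt)$ for a positive measure $\rho$. Let $n,m\ge1$ and let $\varphi$ be an $f$-test with critical value $c$. If $\psi$ has no larger size than $\varphi$, and no smaller power against any step alternative, then $\psi=\varphi$ on $\{T\ne c\}$. In particular, nonrandomized $f$-tests are admissible.*

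The conclusion thus persists if one only considers stochastically larger scores, or increasing likelihood ratios.

For completeness, we record the status of the common rules that are not smooth sums. Given (2), classical arguments suffice.

**Proposition 4.** *Simes' test is admissible. So is every test $\mathbf 1\{p_{(j)}\le t\}$, including the Bonferroni and majority vote rules.*

## 5 Inadmissible rules

### 5.1 General result

Where $f$ is strictly concave, spreading the counts lowers $T$ on average, by (1). It also raises the average likelihood, by Lemma 2. We use this to trade a rejected cell for two accepted words.

**Theorem 5.** *Suppose that $f$ is not convex, and let $\mathcal K$ be a compact subset of $(f(1^-),f(0^+))$. There is $m_0=m_0(f,\mathcal K)$ with the following property. If $n,m\ge m_0$ and $\varphi$ is an $f$-test with $c/m\in\mathcal K$, then some test $\psi$ of the same size satisfies*
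$$\mathbb E_{F,G}\,\psi\ \ge\ \mathbb E_{F,G}\,\varphi\qquad\text{for all continuous }F,G.\tag{4}$$
*The inequality is strict whenever $F$ and $G$ are distinct and mutually absolutely continuous.*

**Corollary 6.** *For power means of order $r\le1$, nonrandomized tests are admissible for all $n,m$. Now fix $\alpha\in(0,1/2)$, and take a power mean of order $r>1$ or the Stouffer, Pearson, logit or Cauchy rule. Once $\min(n,m)$ is large enough, every corresponding test with size in $[\alpha,1-\alpha]$ is inadmissible.*

In particular, one test beats the conformal Stouffer rule at every normal shift, although that rule is optimal for positive shifts when $F$ is known. The batch size may stay fixed while $n$ grows.

**Remark.** A prediction set for a batch of i.i.d. inputs with a common label can be built by testing the batch against each class and keeping the labels that are not rejected. Replacing $\varphi$ by $\psi$ leaves class-conditional coverage unchanged. By (4), it never increases the expected size of the set.

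### 5.2 Size of the improvement

The test in Theorem 5 modifies only a bounded number of words, so its gain can be tiny. Performing many such trades at once leaves enough room to add a second detector.

**Theorem 7.** *Suppose that $f$ is not convex and that $|f(p)|=O\big(\log\frac1{p(1-p)}\big)$. Let $N\to\infty$ with $m/N$ bounded away from $0$ and $1$, and let $\varphi_N$ be $f$-tests whose sizes tend to $\alpha\in(0,1)$. For all large $N$ there are tests $\psi_N$ such that:*

*(i) $\psi_N$ has exactly the size of $\varphi_N$ and satisfies (4).*

*(ii) Let $G=(1-\varepsilon)F+\varepsilon H$, where $\varepsilon$ and the continuous laws $F,H$ may depend on $N$. Suppose that for some fixed $\gamma>0$ and some $t=t_N$,*
$$\varepsilon\le N^{-1/2-\gamma},\qquad N\varepsilon\bar H(t)\ge N^\gamma\sqrt{1+N\bar F(t)}.\tag{5}$$
*Then $\mathbb E_{F,G}\,\varphi_N\to\alpha$ and $\mathbb E_{F,G}\,\psi_N\to1$.*

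The tests $\psi_N$ do not depend on $F,H,\varepsilon,t$ or $\gamma$. The theorem covers every inadmissible rule in Table 1 except Cauchy's.

**Gaussian outliers.** Take $F=\mathcal N(0,1)$, $H=\mathcal N(\sqrt{2a\log N},1)$ and $\varepsilon=N^{-\beta}$, with $1/2<\beta<1$. For $t=\sqrt{2q\log N}$ and $0<q\le1$, condition (5) holds for some $\gamma>0$ as soon as
$$1-\beta-(\sqrt q-\sqrt a)_+^2>(1-q)/2.$$
The choice $q=\min(4a,1)$ works whenever
$$a>\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$
Below this boundary every test is asymptotically powerless, even when $F$ is known (Ingster, 1997; Donoho and Jin, 2004).

**Remark.** By Theorem 3, nonrandomized Fisher tests admit no such enhancement. By the Neyman–Pearson lemma, neither does Stouffer's rule for independent p-values.

## 6 Conclusion and limitations

A shared calibration set changes which combination rules are admissible. Among the standard sums, exactly those with a convex transform remain so.

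Convex transforms for which $-f'$ is not completely monotone are not classified here. Our positive results compare tests based on conformal p-values, and do not rule out an improvement that uses the raw scores. The dominating tests are randomized, need not be monotone in the p-values, and are calibrated for the null hypothesis of exchangeability. We have not optimized the constants, and the sample sizes required by the proofs are large. Finding a practical dominating rule remains open.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Suppose that exactly $k$ scores fall in $[1,2]$. The word $w$ requires $i=Z_k$ of them to be calibration scores. Given these counts, the orders within the two intervals are independent and uniform. So $\mathbb P_{F,G}(w)$ is the sum over $k$ of
$$\frac{\binom ni\binom m{k-i}}{\binom ki\binom{N-k}{n-i}}\;\xi^i(1-\xi)^{n-i}u^{k-i}(1-u)^{m-k+i}.$$
The fraction equals $\binom Nk/\binom Nm$, which gives (2).

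For $\xi=au/(1-u+au)$, the right side of (2) becomes
$$(1-u+au)^{-n}\sum_k\binom Nk u^k(1-u)^{N-k}a^{Z_k}.$$
Each binomial weight integrates to $1/(N+1)$, and (1) gives (3). ∎

**Lemma 2.** Put $H_0=F$ and $H_1=G$. Then
$$\mathbb P_{F,G}(w)=n!\,m!\int_{z_1>\dots>z_N}\prod_k H_{w_k}(dz_k).$$
Fix the skeleton scores and let $\ell_j$ be the length of block $j$. Integrating over that block and summing over its arrangements gives
$$\frac{F(I_j)^{\ell_j-\tau_j}G(I_j)^{\tau_j}}{(\ell_j-\tau_j)!\,\tau_j!}.$$
Both masses are positive for almost all skeleton scores. Dividing by $\mathbb P_0(s,\tau)=\prod_j\binom{\ell_j}{\tau_j}/\binom Nm$ proves the claim, with
$$dM_s=N!\prod_j\frac{F(I_j)^{\ell_j}}{\ell_j!}\prod_{k\in\text{skeleton}}H_{s_k}(dz_k)$$
on decreasing skeleton scores. ∎

### A.2 Proofs of Theorem 3 and Proposition 4

**Theorem 3.** Let $\delta=\psi-\varphi$. By (3), for every $a\in(0,1)$,
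$$\mathbb E_0\Big[\delta\Big(\sum_j a^{R_j}+\sum_i a^i\Big)\Big]\ge0.$$
Letting $a\to1$ gives $\mathbb E_0\delta\ge0$, so the size condition forces $\mathbb E_0\delta=0$. Consequently $\mathbb E_0[\delta\sum_j(a^{R_j}-1)]\ge0$.

With $a_t=e^{-t/(n+2)}$, we have
$$f(p_j)-f_0=\int\frac{a_t}{t}\big(a_t^{R_j}-1\big)\rho(dt),$$
where the integrand is extended continuously to $t=0$. Integrating the previous inequality gives $\mathbb E_0[\delta(T-c)]\ge0$. But $\delta(T-c)\le0$ for every word, so $\delta=0$ on $\{T\ne c\}$. ∎

**Proposition 4.** For some $d>0$, Simes' test rejects exactly when $R_{(j)}+1\le dj$ for some $j$. This is equivalent to $\max_k\{d(k-Z_k)-Z_k\}\ge1$. In (2), take $u/(1-u)=e^{td}$ and $\xi/(1-\xi)=e^{-t}$. For large $t$, every rejected word is strictly more likely than every accepted word. The test is then the unique most powerful test of its size.

Next, $R_{(j)}\le i$ is equivalent to $Y:=w_1+\dots+w_{i+j}\ge j$. Tests that never or always reject are admissible, so assume $i\ge0$ and $i+j<N$. Let $U_1>\dots>U_N$ be uniform order statistics. Their densities are linearly independent polynomials, so some polynomial $g$ satisfies
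$$\mathbb E g(U_k)=\mathbf 1\{k\le i+j\}-(i+j)/N\qquad\text{for all }k.$$
Summing over $k$ gives $\int_0^1g=0$. Take $F$ uniform and $G$ with density $1+tg$. The likelihood ratio of $w$ is $\mathbb E\prod_k(1+tg(U_k))^{w_k}$.

If $\varphi+\delta$ dominates $\varphi$, expanding at $t=0$ gives $\mathbb E_0\delta=0$ and $\mathbb E_0[\delta(Y-j+\frac12)]\ge0$. The integrand is nonpositive, so $\delta=0$, a contradiction. ∎

### A.3 Proof of Theorem 5

Choose $\eta>0$ such that $\mathcal K\subset(f(1-\eta),f(\eta))$ and $f''(u_0)<0$ for some $u_0\in(\eta,1-\eta)$. Choose $u_1\in(u_0,1-\eta)$ so close to $u_0$ that $f''\le-\kappa<0$ on $J=[u_0,u_1]$ and
$$2\big(f(u_0)-f(u_1)\big)\le f(\eta)-f(u_0).\tag{6}$$
Put $L=\max_{[\eta,1-\eta]}|f'|$ and $\kappa'=\kappa(u_1-u_0)/4$. Fix a positive integer $b$ with
$$\kappa'b^2>6bL+L.\tag{7}$$
Below, $o(1)$ refers to $\min(n,m)\to\infty$.

**The words.** A *site of size $q$* consists of $q$ copies of the string $0{*}{*}$, followed by a $0$. Each ${*}{*}$ is a block of length two. The *core* is the concatenation
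$$A\ \ 0^y\ \ B\ \ 0^{z-y}\ \ C,$$
where $A,B,C$ are sites of sizes $b,2b,b$. We fill the blocks in three ways, each using $4b$ ones.

- A *neutral* word has $10$ or $01$ in each block. The one with $10$ everywhere is $w^0$.
- The word $w^+$ has $11$ in the blocks of $A$ and $C$, and $00$ in those of $B$.
- The word $w^-$ has $00$ in the blocks of $A$ and $C$, and $11$ in those of $B$.

Let $i_0$ and $i_1$ be the smallest and largest $i$ with $x_i\in J$. Place $i_0$ zeros before the core, $i_1-i_0$ inside it, and the rest after it. Thus
$$z=i_1-i_0-8b-3\ge(u_1-u_0)(n+2)/2$$
for large $n$. The remaining $m-4b$ *free* ones lie outside the core, at the same positions in all these words. Their p-values can be any grid points outside $J$. Differences of $T$ between the words do not depend on them.

**Step 1: curvature.** Write $Z_k^\pm$ and $Z_k^0$ for the paths of $w^\pm$ and $w^0$. They agree outside the core. Inside it, their grid points lie in $J$, and $Z_k^++Z_k^--2Z_k^0\in\{0,1\}$. Since $f$ is concave and decreasing on $J$,
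$$f_{Z_k^+}+f_{Z_k^-}-2f_{Z_k^0}\le0.$$
At the $z$ positions between the sites, $\{Z_k^+,Z_k^-\}=\{Z_k^0-b,Z_k^0+b\}$. There the left side is at most $-\kappa b^2/(n+2)^2$. By (1),
$$\tfrac12\big(T(w^+)+T(w^-)\big)\le T(w^0)-\frac{\kappa'b^2}{n+2}.$$

**Step 2: choice of $y$.** The word $w^+$ does not depend on $y$. The ones in its core contribute $2b(f(u_0)+f(u_1))+o(1)$ to $T$.

The ones in the core of $w^-$ contribute $4bf(u_0)+o(1)$ when $y=0$, and $4bf(u_1)+o(1)$ when $y=z$. Each unit step in $y$ changes this by at most $4bL/(n+2)$. So some $y$ gives $|T(w^+)-T(w^-)|\le4bL/(n+2)$, and then
$$T(w^\pm)\le T(w^0)-\frac{\kappa'b^2-2bL}{n+2}.\tag{8}$$

**Step 3: choice of the free ones.** Let $c^*=c+4bL/(n+2)$. Reserve one free one, and put it at the largest grid point below $u_0$. Start the others at the largest grid point of $[\eta,1-\eta]\setminus J$. Move them, one step at a time, through the grid points of this set down to the smallest.

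During this process $T(w^0)/m$ increases from $f(1-\eta)+o(1)$ to $f(\eta)+o(1)$, so $T(w^0)$ crosses $c^*$. Each step adds at most $f(u_0)-f(u_1)+o(1)$. Stop at the last configuration with $T(w^0)\le c^*$.

Now move the reserved one towards $\eta$. This can add $f(\eta)-f(u_0)-o(1)$ in total, in steps of at most $L/(n+2)$. By (6), we can reach
$$c^*<T(w^0)\le c^*+L/(n+2).$$
Replacing $10$ by $01$ in a block lowers $T$ by at most $L/(n+2)$, so every neutral word has $T>c$. By (7) and (8), $T(w^\pm)<c$.

**Step 4: the test.** Set
$$\psi=\varphi+\mathbf 1_{\{w^+,w^-\}}-2^{1-4b}\,\mathbf 1_{\{\text{neutral}\}}.$$
There are $2^{4b}$ neutral words, so $\psi$ is a test of the same size as $\varphi$.

The neutral words form a cell $(s,\tau)$. The words $w^\pm$ form the cells $(s,\tau\pm v)$, where $v_j=1$ on $A,C$ and $v_j=-1$ on $B$. For mutually absolutely continuous $F,G$, Lemma 2 gives
$$\mathbb E_{F,G}(\psi-\varphi)=\frac2{\binom Nm}\int e^{\tau\cdot\lambda}\big(\cosh(v\cdot\lambda)-1\big)\,dM_s\ge0.$$
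The approximation after Lemma 2 extends this to all continuous $F,G$.

**Step 5: strictness.** Let $F,G$ be mutually absolutely continuous. Applying $F$ to all scores, we may assume that $F$ is uniform and that $G$ has an almost everywhere positive density $g$. Then $M_s$ has full support, and $\lambda$ is continuous in the strictly ordered skeleton scores. If the gain is zero, $v\cdot\lambda$ therefore vanishes identically.

Take points $x>x'>x''$ where $G$ has a finite positive derivative. Let the skeleton scores of $A,B,C$ be equally spaced and shrink to these three points. In the limit,
$$\log g(x)-2\log g(x')+\log g(x'')=0.$$
Varying $x'$ shows that $g$ is almost everywhere constant, so $G=F$. ∎

### A.4 Proof of Corollary 6

For power means, $-f'(p)=p^{r-1}$. Theorem 3 applies with $\rho(dt)=t^{-r}dt/\Gamma(1-r)$ if $r<1$, and with a unit mass at $0$ if $r=1$.

All the other transforms in the statement have $f''<0$ on $(1/2,1)$. It remains to check that $c/m$ stays in a compact subset of the range of $f$. Both $\{T\ge c\}$ and $\{T\le c\}$ have null probability at least $\alpha$, so it suffices to control $T/m$.

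Under the null, $(R_1,R_2)$ takes each off-diagonal value with probability $1/((n+1)(n+2))$, and each diagonal value with twice that probability. As in Bates et al. (2023), this gives $\mathrm{Cov}(g(p_1),g(p_2))=\mathrm{Var}(g(p_1))/(n+2)$ for any $g$. With $M=\min(n,m)$,
$$\mathrm{Var}\Big(\frac1m\sum_jg(p_j)\Big)\le\frac2M\mathrm{Var}\big(g(p_1)\big).\tag{9}$$

If $f$ is integrable, truncate it at heights $\pm A$. By monotonicity, the remainder has mean absolute value at most $2\int(|f|-A)_+$. Then (9) shows that $T/m\to\int f$ in probability, and $\int f$ is interior to the range of $f$. This covers every rule except Cauchy's.

For the Cauchy rule the range is $\mathbb R$, so tightness suffices. Fix $\epsilon<1/3$. All p-values lie in $[\epsilon/M,1-\epsilon/M]$ with probability at least $1-4\epsilon$. This is automatic if $M=n$, and follows from a union bound if $M=m$. Let $g$ equal $f$ on that interval and $0$ elsewhere. Then $g(p_1)$ has mean zero by symmetry, and variance $O(M/\epsilon)$. Tightness follows from (9). ∎

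### A.5 Proof of Theorem 7

Put $\theta=m/N$, $h=\lceil\log N\rceil$ and $\ell=h^5$. Throughout, $N$ is large. The positive constants $C$ and $\kappa$ may change from line to line and do not depend on $N$.

We use two results of Hoeffding (1963). A sum of $k$ independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-2x^2/k}$. Convex functions of a sum have no larger expectation under sampling without replacement than with replacement, and the same tail bound holds in that case.

**Step 1: preliminaries.** If $k_i$ is the position of the $i$-th zero, then
$$T=mf_n+\sum_{i=1}^n(f_{i-1}-f_i)(k_i-i).$$
The growth assumption gives $f_0-f_n\le Ch$. Hence, for any two words,
$$|T(w)-T(w')|\le Ch\max_i|k_i(w)-k_i(w')|.\tag{10}$$

Call a word *$x$-balanced* if $|Z_k-(1-\theta)k|\le x$ for all $k$. Under $\mathbb P_0$, the word is $h\sqrt N$-balanced with probability tending to one. So both $\{T\ge c\}$ and $\{T\le c\}$ contain such a word. By (10),
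$$|T(w)-c|\le Ch^2\sqrt N\quad\text{for every }h\sqrt N\text{-balanced }w.\tag{11}$$

Fix a residue class modulo $\ell+1$, called the *offset*. Take as blocks the $K$ intervals of length $\ell$ between its consecutive members in $\{1,\dots,N\}$. We build one test for each offset and let $\psi_N$ be their average. By (10), $T$ varies by at most $Ch^6$ within a cell.

Call $s$ *regular* if, in every initial segment of the skeleton, the number of ones is within $\sqrt N$ of $\theta$ times the number of letters. Let $Q=\mathrm{Bin}(\ell,\theta)^{\otimes K}$, and let $P_s$ be the null law of $\tau$ given $s$. Then $P_s$ is $Q$ conditioned on $\sum_j\tau_j=m-|s|$, where $|s|$ counts the ones in $s$. For regular $s$, this event has probability at least $1/N$ by Stirling's formula. Thus
$$Q\le P_s\le NQ\quad\text{on the support of }P_s.\tag{12}$$
Likewise, the null law of the block letters given a regular $s$ is at most $N$ times the law of i.i.d. Bernoulli$(\theta)$ letters. The same holds for the whole word under $\mathbb P_0$.

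The next lemma uses the chain method from the Littlewood–Offord problem (Erdős, 1945; Lubell, 1966).

**Lemma 8.** *(a) For $x\ge0$, $\mathbb P_0(|T-c|\le x)\le C(1+x)/\sqrt N$.*

*(b) For regular $s$, the layer $\mathcal L=\{c+h^7<T\le c+2h^7\}$ satisfies $\mathbb P_0(\mathcal L\mid s)\ge e^{-Ch^4}$.*

*Proof.* Pair $\lfloor N/20\rfloor$ block positions in $(N/10,2N/10)$ with as many in $(8N/10,9N/10)$. Condition on all unpaired letters and on the number of ones in each pair. The word is then uniform on a cube $\{0,1\}^d$. Its coordinates are the pairs with different letters, and the value $1$ means that the one comes first.

Call the cube *good* if $d\ge\kappa N$ and the first and last tenths of the word each contain at least $n/20$ zeros. By Hoeffding's inequality, this fails with probability at most $e^{-\kappa N}$, under both $\mathbb P_0$ and $\mathbb P_0(\cdot\mid s)$.

In a good cube, raising a coordinate lowers $Z_k$ by one for between $0.6N$ and $N$ values of $k$. All values of $Z_k$ involved lie in $[n/20,19n/20]$. By (1), $T$ increases by an amount in $[\kappa,C]$.

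The $r$-th element of a uniformly random maximal chain is uniform on level $r$ of the cube. The chain meets $\{|T-c|\le x\}$ at most $C(1+x)$ times, and each level has mass at most $C/\sqrt N$. This proves (a).

For (b), draw $w$ from $\mathbb P_0(\cdot\mid s)$, and then a uniform maximal chain through $w$. Given the cube, this chain is uniform by symmetry. With probability at least $1/2$, the cube is good, $w$ is $h\sqrt N$-balanced, and its level is within $h\sqrt N$ of $d/2$. By (11) and the bounds on the steps, the chain then meets $\mathcal L$ at a level within $Ch^2\sqrt N$ of $d/2$. Each such level has mass at least $e^{-Ch^4}$. Summing over these levels gives $1/2\le e^{Ch^4}\mathbb P_0(\mathcal L\mid s)$. ∎

**Step 2: rejected cells.** Fix a regular $s$. Let $\Omega_s$ be the set of $\tau$ such that:

- the cell $(s,\tau)$ meets $\mathcal L$;
- $3\le\tau_j\le\ell-3$ for all $j$;
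- $|\tau_1+\dots+\tau_j-\theta\ell j|\le h^3\sqrt N/2$ for all $j$.

Under $Q$, the last two conditions fail with probability at most $4Ne^{-\kappa h^5}$. Lemma 8(b) and (12) therefore give
$$Q(\Omega_s)\ge e^{-Ch^4}.\tag{13}$$
Every word in these cells is $h^3\sqrt N$-balanced and satisfies $c<T<c+3h^7$.

**Step 3: accepted cells on both sides.** Let $J\subset(0,1)$ be a compact interval on which $f''<0$. Take interior points $u'<u^*<u''$ of $J$ with $2f(u^*)=f(u')+f(u'')$. Let $y_j$ be the last position of block $j$, divided by $N$.

We construct $M=\lfloor\epsilon N/\ell\rfloor$ disjoint triples of blocks $(i_q,j_q,i'_q)$, for a small constant $\epsilon$. Let $i_q$ and $i_q'$ be arithmetic progressions starting at the blocks nearest $u'$ and $u''$. Their common difference is a fixed integer larger than $\max_J|f'|/\min_J|f'|$. Let $j_q$ be the first block with
$$2f(y_{j_q})\le f(y_{i_q})+f(y_{i'_q}).$$
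The choice of the common difference makes $j_q$ strictly increasing. For small $\epsilon$, the three families lie in well-separated neighborhoods of $u',u^*,u''$ in the interior of $J$.

With $e_j$ the coordinate vectors, put $t_q=e_{i_q}-2e_{j_q}+e_{i'_q}$. Let $b=\lceil h^4\sqrt N\rceil$, and let $v=\sum_{q\in I}t_q$ for a set $I$ of $b$ triples. By construction,
$$\sum_jv_j=0,\qquad\sum_jv_jf(y_j)=O(b\ell/N).\tag{14}$$

*Claim.* If $\tau\in\Omega_s$ and $e\in\mathcal E:=\{e_i-e_j:i,j\le K\}$, then both cells $(s,\tau\pm v+e)$ are nonempty and contained in $\{T<c\}$.

They are nonempty because $3\le\tau_j\le\ell-3$. Take $w$ in the cell $(s,\tau)$. Flip $|v_j|$ letters in each block $j$ to get a word $w^\pm$ in the cell $(s,\tau\pm v)$.

Let $D_k$ be the sum of $v_j$ over the blocks ending at or before $k$. Then $Z_k(w^\pm)=Z_k(w)\mp D_k+O(1)$, with no change outside the span of the triples. We have $|D_k|\le b$, with equality for at least $\kappa N$ values of $k$ between the families. Also $x_{Z_k(w)}=k/N+O(h^3/\sqrt N)$, so all grid points involved lie in $J$. Taylor's formula in (1) gives
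$$T(w^\pm)-T(w)\le\mp\frac1{n+2}\sum_{k/N\in J}f'(k/N)D_k+\frac{Cbh^3}{\sqrt N}+C-\frac{\kappa b^2}N.$$
Exchanging the order of summation and using (14),
$$\sum_{k/N\in J}f'(k/N)D_k=-N\sum_jv_jf(y_j)+O(b)=O(b\ell).$$
Hence $T(w^\pm)\le c+Ch^7-\kappa h^8$.

Adding $e$ takes at most two further flips, which change each $Z_k$ by at most one. Every block of $w^\pm$ contains a zero, so each $k_i$ moves by $O(\ell)$. By (10), this changes $T$ by $O(h^6)$, as does any rearrangement within the cell. The claim follows.

**Step 4: no cell is used too often.** Draw $\tau\sim Q$ and, independently, a uniform set $I$ of $b$ triples. At $\sigma\in\{0,\dots,\ell\}^K$, the law of $\tau\pm v$ has the following density with respect to $Q$:
$$\varrho^\pm(\sigma)=\mathbb E_I\prod_{q\in I}r_q^\pm(\sigma),\qquad r_q^\pm(\sigma)=\frac{Q(\sigma\mp t_q)}{Q(\sigma)}.$$
Fix the sign. Under $Q$, the $r_q^\pm$ are independent because the triples are disjoint. They have mean at most $1$ and are bounded by $\chi=(C\ell)^4$. If $I'$ is an independent copy of $I$, Hoeffding's comparison gives
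$$\mathbb E_Q(\varrho^\pm)^2\le\mathbb E\chi^{|I\cap I'|}\le(1+\chi b/M)^b\le e^{Ch^{33}}.$$

Put $D=h^{34}$. Then $\mathbb E_Q[\varrho^\pm\mathbf 1\{\varrho^\pm>e^{2D}\}]\le e^{-D}$. With (13), the event
$$\{\tau\in\Omega_s,\ \ \varrho^+(\tau+v)\le e^{2D},\ \ \varrho^-(\tau-v)\le e^{2D}\}$$
has probability at least $e^{-D}$. From now on, $(\tau,v)$ is drawn conditionally on this event. The laws of $\tau$, $\tau+v$ and $\tau-v$ are then all bounded by $e^{3D}Q$.

**Step 5: the test.** Define the rare event
$$\mathcal B=\big\{\sigma:\ \sigma_1+\dots+\sigma_j-\theta\ell j\ge h^{18}\sqrt{\ell j}\ \text{ for some }1\le j\le K\big\}.$$
Let $\mathcal B_s$ be the set of $\sigma\in\mathcal B$ whose cell $(s,\sigma)$ is nonempty and contained in $\{T<c\}$. By Hoeffding's inequality and (12),
$$\beta_s:=P_s(\mathcal B_s)\le N^2e^{-2h^{36}}.$$
If $s$ is not regular, or if $\beta_s=0$, leave $\varphi_N$ unchanged on words with skeleton $s$.

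Otherwise, let $\tau''\sim P_s(\cdot\mid\mathcal B_s)$, with mean $\zeta$. The vector $(\tau-\zeta)/N$ has sum zero and $\ell^1$ norm at most one, so it lies in the convex hull of $\mathcal E$. Given $(\tau,v)$, draw $e\in\mathcal E$ with this mean. Put $\tau'=\tau\pm v+e$, with an independent fair sign. Then
$$(N+1)\,\tau=N\,\mathbb E[\tau'\mid\tau,v]+\mathbb E\tau''.\tag{15}$$
There are at most $K^2$ choices of $e$, and $Q(\sigma-e)\le(C\ell)^2Q(\sigma)$. So the laws of $\tau$ and $\tau'$ are bounded by $e^{4D}P_s$.

On the cell $(s,\sigma)$, define
$$\psi=\varphi_N+\Big(1-\frac1N\Big)\Big[\mathbf 1_{\mathcal B_s}(\sigma)+\beta_s\,\frac{N\,\mathbb P(\tau'=\sigma)-(N+1)\,\mathbb P(\tau=\sigma)}{P_s(\sigma)}\Big].$$
The positive terms are supported on $\{T<c\}$, and the negative term on $\{T>c\}$. Since $(N+1)\beta_se^{4D}\le1/N$, we have $0\le\psi\le1$. Moreover, for regular $s$,
$$\psi\ge1-1/N\quad\text{on }\{T>c\}\text{ and on the cells of }\mathcal B_s.\tag{16}$$

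The bracket has $P_s$-mean $\beta_s(1+N-(N+1))=0$, so the size is unchanged. For mutually absolutely continuous $F,G$, Lemma 2 shows that skeleton $s$ contributes to the gain in power a positive multiple of
$$\mathbb E\Lambda_s(\tau'')+N\,\mathbb E\Lambda_s(\tau')-(N+1)\,\mathbb E\Lambda_s(\tau).$$
This is nonnegative by (15) and Jensen's inequality. The approximation after Lemma 2, followed by averaging over offsets, proves (i).

**Step 6: power against sparse outliers.** Assume (5) and draw the offset uniformly. Call a batch point an *outlier* if it is drawn from $H$. Every estimate in this step holds with probability tending to one.

There are at most $hN^{1/2-\gamma}$ outliers, by Markov's inequality. Replacing them by fresh draws from $F$ gives a null sample and changes $T$ by at most $Ch^2N^{1/2-\gamma}=o(\sqrt N)$. By Lemma 8(a),
$$\mathbb E_{F,G}\,\varphi_N\to\alpha\qquad\text{and}\qquad|T-c|>h^7.$$
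So either $T>c$, or the whole observed cell lies in $\{T<c\}$. By (16), it remains to show that the skeleton is regular and that the count vector lies in $\mathcal B$.

Condition on the offset, the pooled order statistics and the positions of the outliers. The other scores are i.i.d., so their letters are uniformly arranged. Their proportion of ones is $\theta+o(N^{-1/2})$. The skeleton has at most $2N/\ell$ positions and contains $o(\sqrt N)$ outliers. By Hoeffding's inequality, it is regular except with probability $2Ne^{-\ell/4}$.

Put $\Sigma=N\varepsilon\bar H(t)\ge N^\gamma$, and let $k$ be the number of scores above $t$. By (5),
$$\mathbb Ek\le N\bar F(t)+\Sigma\le2\Sigma^2N^{-\gamma},$$
so $\sqrt k\le\Sigma N^{-\gamma/4}$. The number of outliers above $t$ is binomial with mean $\theta\Sigma$, so it is at least $\theta\Sigma/2$.

Consider the $j$ blocks contained in the first $k$ positions. Among these positions, they miss only those in the offset class and at most $2\ell$ others. A given position is in the offset class with probability $1/(\ell+1)$. By Markov's inequality, these blocks therefore contain at least $\theta\Sigma/4$ outliers.

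Apply Hoeffding's inequality to the other letters of these blocks, under the conditioning above. The observed counts $\sigma$ satisfy
$$\sigma_1+\dots+\sigma_j-\theta\ell j\ \ge\ \frac{\theta(1-\theta)}4\Sigma-(h+1)\sqrt k\ \ge\ h^{18}\sqrt k\ \ge\ h^{18}\sqrt{\ell j}.$$
Thus $\sigma\in\mathcal B$, and $\mathbb E_{F,G}\,\psi_N\to1$. ∎
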